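# Short Regularization Paths for Best Subset Selection: An Adaptive Grid and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hazimeh and Mazumder approach $L_0$-regularized least squares by cyclic coordinate descent and swap search, warm-started along a decreasing grid of penalties. We determine, up to constant factors, how many grid points this method needs to recover the true support. We assume Gaussian noise, a design with the restricted isometry property of order $K$, and at most $cK$ nonzero coefficients, all sufficiently above the noise level. The answer is a quantity $L$ that we call the depth of the coefficient vector. A new adaptive grid reaches the oracle estimator with $O(L)$ points on every such design. Conversely, for *every* such list of coefficients there is a design on which every grid needs $\Omega(L)$ points. This holds even with greedy ordering, a ridge penalty, and optimal partial swaps of order up to $K$ or optimal full swaps of fixed order. For $s$ coefficients with dynamic range $\Delta$ and $K\asymp s$, the worst case is $\Theta(\min\{s,\log\Delta/\log\log\Delta\})$ points for large $\Delta$. We also prove the $\Omega(L)$ bound for plain cyclic descent on typical high-dimensional Gaussian designs, provided that $s\le n^{1-\gamma}$, the path stays sparse, and the first $30n$ features carry no signal.

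## 1 Introduction

Let $y=X\beta^*+\epsilon$, where $X\in\mathbb R^{n\times p}$ has columns of unit norm and $\epsilon\sim N(0,\sigma^2I)$ with $\sigma>0$. The vector $\beta^*$ has support $S^*$ of size $s\ge1$. Hazimeh and Mazumder [7] estimate it by computing local minima of
$$F(\beta)=\tfrac12\|y-X\beta\|^2+\lambda_2\|\beta\|^2+\lambda_0\|\beta\|_0. \tag{1}$$
Their solvers are cyclic coordinate descent (CD) and two refinements, CD-PSI($k$) and CD-FSI($k$), which also swap up to $k$ variables. The solvers are run with *continuation*: $\lambda_0$ decreases along a grid, and each solution initializes the next run.

**Current landscape:** For a convex problem the grid affects the running time but not the objective value reached. For Problem (1) it also decides which local minimum is found. Section 5 of [7] warns that a coarse grid may miss good solutions, and Lemma 12 there leads to an adaptive grid based on the largest residual correlation. That lemma makes consecutive solutions distinct, but it does not say how coarse the grid can be. Recovery guarantees for related methods use geometric grids [8, 13, 14, 16], whose length is logarithmic in the ratio of the largest coefficient to the noise.

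**Our contributions:** Delete from $\beta^*$ every entry whose square is at least $1/K$ times the current squared norm, and repeat. The *depth* $L$ is the number of rounds needed to delete all entries. Assume that $s\le cK$ and that the nonzero coefficients exceed $C\sigma\sqrt{\log p}$ in magnitude.

1. We replace the largest residual correlation in the rule of [7] by a multiple of the root mean square of the $K$ largest. Under restricted isometry of order $K$, with any constant $\delta<1$, this grid reaches the oracle least squares estimator with $O(L)$ points (Theorem 1). The rule uses $K$, $\delta$ and $\sigma$, but nothing about $\beta^*$.

2. For every list of nonzero coefficients we construct such a design on which CD and CD-PSI($k$), $k\le K$, need $\lfloor L/3\rfloor$ grid points. For CD-FSI($k$) the bound is $\lfloor L/(k+3)\rfloor$ (Theorem 2). The grid and $\lambda_2$ may depend on both $y$ and $\beta^*$. Swap subproblems are assumed to be solved optimally.

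3. We find the order of the largest depth for a given sparsity and dynamic range (Lemma 2), and hence the optimal worst-case grid length (Corollary 1). The rule of [7] can be longer than necessary by a factor of order $\log K$.

4. For CD in its default order with $\lambda_2=0$, the $\Omega(L)$ bound also holds on Gaussian designs with $s\le n^{1-\gamma}$ and $n^{1+\gamma}\le p\le n^{1/\gamma}$ (Theorem 3). Here we require that the first $30n$ features carry no signal and that the solutions on the path have at most $n/20$ nonzeros.

We count grid points, not arithmetic operations, and we do not optimize constants. The lower bounds concern these solvers, without an $L_1$ penalty or correlation screening. They are not hardness results for sparse recovery itself.

### 1.1 Related work

Geometric continuation has been analyzed under sparse eigenvalue conditions for the Lasso [14] and for continuous nonconvex penalties [13, 16]. The closest of these works is by Zhao, Liu and Zhang [16], whose grid ratio lies in $[0.96,1)$. They observe that cyclic selection may admit too many variables, and they change the selection rule. For the $L_0$ penalty, Jiao, Jin and Lu [8] analyze sparse coordinate-wise minima and a geometric grid, with an isometry constant of order $s^{-1/2}$. Other $L_0$ path algorithms appear in [6, 12].

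Our upper bound shares with [8, 14, 16] the idea that a warm start keeps the next solution sparse. Thresholds that scale with the residual are used in stagewise matching pursuit [5], and iteration counts that depend on the shape of the signal are known for hard thresholding pursuit [3].

The works [9, 10] count the points needed to describe or approximate an entire convex path, which is a different question. Zhang, Wainwright and Jordan [15] use block-diagonal designs to create bad local minima. Our construction is also block-diagonal, but it satisfies restricted isometry, and a fine enough grid succeeds on it. We know of no published lower bound on the number of warm starts needed for support recovery. Two proof devices are borrowed: the product estimate in Lemma 2 resembles Radzik's analysis of the discrete Newton method [11], and Lemma 7 uses a Łojasiewicz-type summation, as in [1].

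### 1.2 Notation and Preliminaries

We write $P_S$ for the orthogonal projection onto the span of the columns $X_S$, and $\beta_{\min}=\min_{j\in S^*}|\beta^*_j|$. The *dynamic range* of $\beta^*$ is $\|\beta^*\|_\infty/\beta_{\min}$. The *oracle estimator* $\beta^\circ$ is the least squares fit on $S^*$. For an integer $K\le\min\{n,p\}$, the design has RIP($K,\delta$) if $\big|\|Xd\|^2-\|d\|^2\big|\le\delta\|d\|^2$ whenever $\|d\|_0\le K$.

Put $g=1+2\lambda_2$. We parametrize $\lambda_0$ by the *threshold* $t=\sqrt{2g\lambda_0}$. With $r=y-X\beta$ and $\widetilde\beta_j=\beta_j+\langle r,X_j\rangle$, the coordinate update is
$$\beta_j\leftarrow(\widetilde\beta_j/g)\,\mathbb 1[\,|\widetilde\beta_j|\ge t\,]. \tag{2}$$
A *coordinate-wise (CW) minimum* is a point that no change of a single coordinate improves. For $\lambda_2=0$ and support $S$, this means
$$\langle r,X_j\rangle=0\ \text{ and }\ |\beta_j|\ge t\quad(j\in S),\qquad|\langle r,X_j\rangle|\le t\quad(j\notin S). \tag{3}$$

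**Solvers.** CD is Algorithm 1 of [7]. It applies (2) cyclically, in either the *default order* $1,\dots,p$ or the *partially greedy order*. The latter puts first, in decreasing order, some number of coordinates with the largest initial values of $|\langle r,X_j\rangle|$. The rest follow in default order. Whenever a support has occurred a prescribed positive multiple of $p$ times in the current run, CD inserts a *spacer step*. This is one pass of (2), with $t=0$, over the current support.

CD-PSI($k$) and CD-FSI($k$) start with CD and then alternate swaps with CD until no swap improves $F$. A partial swap sets at most $k$ active coordinates to zero and assigns values to at most $k$ inactive ones. A full swap may also change all the remaining active coordinates. We take each swap to be optimal among those allowed.

A *descent solver* returns a CW minimum whose objective is no larger than that of its starting point. By [7, Theorems 2 and 4, Section 4.2], all three algorithms are descent solvers if $\lambda_2>0$. For $\lambda_2=0$ they are descent solvers if every $\min\{n,p\}$ columns are independent and, when $p>n$, the starting point has $F\le\lambda_0n$.

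**Paths.** A *grid* is a sequence $t_1>\dots>t_m>0$. Its *path* starts at $\beta^0=0$, and $\beta^i$ is the output of the solver at threshold $t_i$, started from $\beta^{i-1}$. As in [7], $\lambda_2$ is fixed along the path.

We use two standard tail bounds. For $x\ge1$,
$$\Pr(\chi^2_h\ge hx)\le(xe^{1-x})^{h/2}. \tag{4}$$
If $v$ is uniform on the unit sphere of $\mathbb R^n$ and $P$ is a fixed orthogonal projection of rank $h$, then by [4, Lemma 2.2],
$$\Pr(\|Pv\|\le\eta)\le(en\eta^2/h)^{h/2}. \tag{5}$$

## 2 The Depth of a Coefficient Vector

Throughout, $\zeta=s/K\le1/8$.

**Definition 1.** *(Depth)* Let $R_0=S^*$ and $\tau_0=\|\beta^*\|_\infty$. For $j\ge0$, set
$$\tau_{j+1}=\|\beta^*_{R_j}\|/\sqrt K,\qquad R_{j+1}=\{l\in R_j:|\beta^*_l|<\tau_{j+1}\}.$$
The *depth* $L$ is the first $j$ with $R_j=\emptyset$. The sets $B_j=R_j\setminus R_{j+1}$, $0\le j<L$, are the *levels*.

**Lemma 1.** *For $0\le j<L$ we have $\tau_{j+1}\le\sqrt\zeta\,\tau_j$ and $\|\beta^*_{B_j}\|^2\ge K\tau_{j+1}^2/2$. In particular, every level is nonempty and $L\le s$.*

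*Proof.* Entries in $R_j$ have magnitude at most $\tau_j$, so $K\tau_{j+1}^2\le s\tau_j^2$ for every $j$. Hence $\|\beta^*_{B_j}\|^2=K(\tau_{j+1}^2-\tau_{j+2}^2)\ge K\tau_{j+1}^2/2$. □

Thus $R_j=\{l\in S^*:|\beta_l^*|<\tau_j\}$ for $j\ge1$. Also $\tau_j>\beta_{\min}$ for $1\le j<L$, and $\tau_{L+1}=0$. The next lemma shows how large the depth can be.

**Lemma 2.** *For $\Delta\ge1$, put*
$$\Gamma=\frac Ks\log(e\Delta),\qquad \bar L=\min\Big\{s,\ 1+\Big\lfloor\frac{\log\Delta}{\log\Gamma}\Big\rfloor\Big\}.$$
*Every vector with at most $s$ nonzeros and dynamic range at most $\Delta$ has depth at most $6\bar L$. Some such vector has depth $\bar L$, with $\lfloor s/\bar L\rfloor$ entries in each level.*

*Proof.* For the first claim, assume $x=L-1\ge1$. Lemma 1 gives $\tau_{j+1}^2\le(2|B_j|/K)\tau_j^2$. Multiply over $j<x$ and apply the AM–GM inequality, using $\sum_j|B_j|\le s$. This gives
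$$\Delta^2\ge\tau_0^2/\tau_x^2\ge\big(xK/(2s)\big)^x.$$
If $xK/(2s)\ge\sqrt\Gamma$, then $x\le4\log\Delta/\log\Gamma$. Otherwise $x<2\log(e\Delta)/\sqrt\Gamma\le1+2\log\Delta/\log\Gamma$, because $\sqrt\Gamma\ge\log\Gamma\ge2$. Together with $L\le s$, this proves the claim.

For the second claim, take $h=\lfloor s/\bar L\rfloor$ entries equal to $\Gamma^{-j}$ for each $0\le j<\bar L$. The dynamic range is at most $\Delta$. Since $\bar L\le\log(e\Delta)$, we have $K/h\le2\Gamma<\Gamma^2$. By induction, $\Gamma^{-j-1}<\tau_{j+1}\le\Gamma^{-j}$, so these groups are exactly the levels. □

## 3 An Adaptive Grid: Upper Bound

In this section $\lambda_2=0$ and $X$ has RIP($K,\delta$) for some $\delta\in(0,1)$. Set
$$A=\frac2{1-\delta},\qquad\nu=3\sigma\sqrt{\log p},\qquad t_*=4A\nu.$$
Let $M(\beta)$ be the root mean square of the $K$ largest values of $|\langle y-X\beta,X_j\rangle|$.

> **Algorithm 1: Continuation with the Top-$K$ Rule**
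>
> Set $\beta^0=0$. For $i=1,2,\dots$:
> 1. Set $t_i=\max\{2A\,M(\beta^{i-1}),\,t_*\}$.
> 2. Obtain $\beta^i$ from a descent solver at threshold $t_i$, started at $\beta^{i-1}$.
> 3. If $t_i=t_*$, return $\beta^i$.

**Assumption 1.** $s\le K/(256A^5)$ and $\beta_{\min}\ge2At_*$.

Let $\epsilon^\circ=y-X\beta^\circ=(I-P_{S^*})\epsilon$. We work under Assumption 1, on the event
$$\|P_{S\cup S^*}\epsilon^\circ\|^2\le\nu^2|S\setminus S^*|\ \text{ for all }S,\qquad\|\beta^\circ-\beta^*\|_\infty\le A\nu,\qquad\|\epsilon\|^2\le n\nu^2. \tag{6}$$
This event has probability at least $1-1/p$. Indeed, by (4), the first inequality fails for a given set $S\setminus S^*$ of size $h$ with probability at most $p^{-3h}$, and there are at most $p^h$ such sets. The other two fail with probability at most $sp^{-3}$ and $p^{-3}$, since each $\beta_j^\circ$ has variance at most $A\sigma^2$.

On this event $\|X^T\epsilon^\circ\|_\infty\le\nu$, and $|\beta_j^*|/2\le|\beta_j^\circ|\le2|\beta_j^*|$ for all $j$. The next lemma shows that the error of a sparse CW minimum is controlled by the small coefficients alone.

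**Lemma 3.** *Let $\beta$ be a CW minimum at a threshold $t\ge t_*$, with support $S$ and $|S\cup S^*|\le K$. Then*
$$\|\beta-\beta^\circ\|^2\le A\sum_{j:\,|\beta^\circ_j|<At}(\beta^\circ_j)^2\le A^3st^2,\qquad|S\setminus S^*|\le A^3s.$$

*Proof.* Put $U=S\cup S^*$, $d=\beta-\beta^\circ$ and $\xi=(I-X_U^TX_U)d_U$. Then $\|\xi\|\le\delta\|d\|$, and
$$d_j-\xi_j=\langle\epsilon^\circ,X_j\rangle-\langle r,X_j\rangle\qquad(j\in U).$$
By (3), the right side vanishes on $S\cap S^*$. On $S\setminus S^*$ its magnitude is at most $\nu\le|d_j|/A$. For $j\in S^*\setminus S$ with $|\beta_j^\circ|\ge At$, its magnitude is at most $t\le|d_j|/A$. In all three cases $|d_j|\le2|\xi_j|/(1+\delta)$. Hence
$$\|d\|^2\le\Big(\frac{2\delta}{1+\delta}\Big)^2\|d\|^2+\sum_{j:\,|\beta^\circ_j|<At}(\beta^\circ_j)^2.$$
The first claim follows from $1-(2\delta/(1+\delta))^2\ge1/A$. The second follows because $|d_j|\ge t$ on $S\setminus S^*$. □

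**Lemma 4.** *If $\beta$ has support $S$ with $|S\cup S^*|\le K$, then*
$$\|y-X\beta\|^2\le\|\epsilon^\circ\|^2+\tfrac A2KM(\beta)^2,\qquad M(\beta)\le\nu+2\|\beta-\beta^\circ\|/\sqrt K.$$

*Proof.* With $U=S\cup S^*$,
$$\|r\|^2=\|(I-P_U)y\|^2+\|P_Ur\|^2\le\|\epsilon^\circ\|^2+\|X_U^Tr\|^2/(1-\delta).$$
For any set $J$ of size $K$, RIP gives $\|X_J^Tr\|\le\nu\sqrt K+(1+\delta)\|\beta-\beta^\circ\|$. □

**Theorem 1.** *Suppose that $X$ has RIP($K,\delta$) and Assumption 1 holds. With probability at least $1-1/p$, Algorithm 1 generates a decreasing grid of at most $(8+3\log_2A)L$ points and returns $\beta^\circ$, whose support is $S^*$. Every $\beta^i$ has at most $K/8$ nonzeros.*

*Proof.* **Sparsity.** Suppose $\|\beta^{i-1}\|_0\le K/8$. Descent, Lemma 4 and the choice of $t_i$ give
$$\|y-X\beta^i\|^2+t_i^2\|\beta^i\|_0\le\|y-X\beta^{i-1}\|^2+t_i^2\|\beta^{i-1}\|_0\le\|\epsilon^\circ\|^2+t_i^2K/4. \tag{7}$$
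By (6), $\|y-X\beta^i\|^2\ge\|\epsilon^\circ\|^2-\nu^2\|\beta^i\|_0$. Since $\nu\le t_i/2$, we obtain $\|\beta^i\|_0\le K/3$. Lemma 3 now applies and improves this to $(1+A^3)s\le K/8$.

**Progress.** Lemma 4 and $2A\nu=t_*/2$ give
$$t_{i+1}\le\max\{8A\|\beta^i-\beta^\circ\|/\sqrt K,\ t_*\}. \tag{8}$$
By Lemma 3 and Assumption 1, it follows that $t_{i+1}\le\max\{t_i/2,t_*\}$ for $i\ge1$.

If moreover $t_i\le\tau_j/(2A)$ with $1\le j\le L$, then Lemma 3 gives $\|\beta^i-\beta^\circ\|^2\le4A\|\beta^*_{R_j}\|^2=4AK\tau_{j+1}^2$. By (8),
$$t_{i+1}\le\max\{16A^2\tau_{j+1},\ t_*\}. \tag{9}$$
Inequality (9) also holds for $i=j=0$, since $\|\beta^\circ\|\le2\sqrt K\tau_1$.

Let $h=1+\lceil\log_2(32A^3)\rceil$. Alternate one application of (9) with $h-1$ halvings. This shows, for $1\le j\le L$, that $t_{jh}\le\tau_j/(2A)$ unless the algorithm has stopped by stage $jh$. Since $\tau_{L+1}=0$, it stops by stage $hL+1\le(8+3\log_2A)L$.

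**Output.** All entries of $\beta^\circ$ on $S^*$ have magnitude at least $At_*$. At $t=t_*$, Lemma 3 therefore gives $\beta^i=\beta^\circ$. □

**Remark 1.** By (6) and (7), every warm start satisfies $F\le\lambda_0n$. So the initialization condition of [7] holds automatically, and all three solvers may be used whenever every $\min\{n,p\}$ columns are independent.

**Remark 2.** The rule of [7] is $t_{i+1}=\sqrt\alpha\,\|X^T(y-X\beta^i)\|_\infty$ for a fixed $\alpha\in(0,1)$. Take an orthonormal design, $\beta_j^*=(\alpha/2)^{j/2}$ for $j\le s$, and $\sigma$ small. With probability close to one, that rule admits one variable per stage and needs $s$ stages. By Lemma 2, Algorithm 1 needs only $O_\alpha(1+s/\log K)$.

## 4 Lower Bounds for Coordinate Descent and Swap Search

We now show that the length in Theorem 1 is necessary for every list of coefficients. The construction hides some true variables by making them nearly uncorrelated with $y$. If the threshold falls too quickly, many false variables absorb their contribution before they are visited.

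**Definition 2.** *(Trap)* Let $G=V\cup H$ index linearly independent columns that are orthogonal to all other columns. Suppose that $X_V$ has orthonormal columns and that every index in $V$ is smaller than every index in $H$. Put $z=X_V^Ty$. We call $G$ *empty* if $\beta_G=0$, and *full* if $\beta_V=z/g$ and $\beta_H=0$. It is a *trap*, with parameters $0<\omega<\ell\le u$ and $0<\rho\le1$, if:

- **(T1)** $\ell\le|z_j|\le u$ for $j\in V$, and $|\langle y,X_j\rangle|\le\omega$ for $j\in H$.
- **(T2)** $|\langle y-X_Vz,X_Gd\rangle|\le\omega\sqrt{\|d_H\|_0}\,\|X_Gd\|$ for all $d\in\mathbb R^G$.
- **(T3)** Every change $d\in\mathbb R^G$ that a swap can make satisfies $\|X_Gd\|\ge\|d\|/2$ when $G$ is empty, and $\|X_Gd\|\ge\rho\|d_V\|$ when $G$ is full.

The *window* of the trap is the interval $[\rho\ell/3,\,2u]$.

**Lemma 5.** *Suppose that a grid avoids the window of a trap and that $t_m^2\ge8\omega^2/7$. Then $\beta^m_H=0$, for either coordinate order and any $\lambda_2\ge0$.*

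*Proof.* We show that $G$ stays empty above the window, and that it becomes and stays full below the window.

The objective separates over $G$ and its complement. A swap remains allowed if its effect on $G$ is undone. So an optimal swap leaves $G$ unchanged whenever every allowed change $d\ne0$ on $G$ increases $F$. Write $Q=\|X_Gd\|^2+(g-1)\|d\|^2$.

*Above the window.* By (T1), coordinate updates leave an empty trap empty. For a swap, (T3) gives $Q\ge g\|d\|^2/4$. Since $t>2u$, the change in $F$ is at least
$$\sum_{j:\,d_j\ne0}\Big(\frac g8d_j^2-u|d_j|+\frac{t^2}{2g}\Big)>0.$$

*Crossing the window.* The first stage below the window starts with $G$ empty. By (T1), both orders visit all of $V$ before any of $H$. Since $t<\ell$, each $j\in V$ receives the value $z_j/g$, and spacer steps do not alter it. So $G$ becomes full.

*Below the window.* In the full state, the part of the residual relevant to $G$ is
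$$r=\frac1g(y-X_Vz)+\frac{g-1}g\,y.$$
By (T1) and (T2), $|\langle r,X_j\rangle|\le\omega<t$ on $H$. Hence coordinate updates change nothing on $G$.

Now consider a swap that activates $h$ coordinates of $H$ and sets $h'$ coordinates of $V$ to zero. The linear terms on $V$ cancel, so $F$ changes by
$$\frac Q2-\langle r,X_Hd_H\rangle+\frac{t^2(h-h')}{2g}.$$
By (T1), (T2) and the Cauchy–Schwarz inequality,
$$|\langle r,X_Hd_H\rangle|\le\frac{\omega\sqrt h}g\big(\|X_Gd\|+(g-1)\|d\|\big)\le\omega\sqrt{\frac{hQ}g}\le\frac{7Q}{16}+\frac{4\omega^2h}{7g}.$$
Since $t^2\ge8\omega^2/7$, the change is at least $Q/16-t^2h'/(2g)$. This is positive if $h'=0$. Otherwise (T3) gives $Q\ge g\rho^2\|d_V\|^2\ge\rho^2\ell^2h'/g$, and the change is positive because $t<\rho\ell/3$. □

The next theorem places traps with disjoint windows along the levels of $\beta^*$. Its proof is in Section A.1.

**Theorem 2.** *For each $\delta\in(0,1)$ there are constants $c,C>0$ with the following property. Fix integers $q\ge0$ and $1\le k\le K$. Fix any $s\le cK$ coefficients of magnitude at least $C\sigma\sqrt{\log K}$, and let $L$ be their depth.*

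*There are a design with full column rank, RIP($K,\delta$) and $p\le n\le2K^2$, and a vector $\beta^*$ with these nonzero entries, such that the following holds with probability at least $1-K^{-1/3}$. Simultaneously for all grids, all $\lambda_2\ge0$ and both coordinate orders,*
$$\operatorname{Supp}(\beta^m)=S^*\quad\Longrightarrow\quad m\ge\Big\lfloor\frac L{q+3}\Big\rfloor.$$
*For CD and CD-PSI($k$) this holds for every $q$, including $q=0$. For CD-FSI($k$) it holds if every $q$ consecutive levels contain at least $k$ indices, and in particular for $q=k$.*

For small $c$ and large $C$, Theorem 1 applies to the same designs, so on them the shortest successful grid has length $\Theta(L)$ for fixed $q$. Combining both theorems with Lemma 2 gives the worst case.

**Corollary 1.** *Fix $\delta$ and let $s\le cK$. Consider all RIP($K,\delta$) designs, and all signals with at most $s$ nonzeros, dynamic range at most $\Delta$ and $\beta_{\min}\ge C\sigma\sqrt{\log p}$. Every descent solver recovers the support, with probability at least $1-1/p$, using*
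$$O(\bar L)=O\Big(\min\Big\{s,\ 1+\frac{\log\Delta}{\log\big((K/s)\log(e\Delta)\big)}\Big\}\Big)$$
*grid points. In the worst case this order is necessary for CD, for CD-PSI($k$) with $k\le K$, and for CD-FSI($k$) with $k\le s/\bar L$. All constants depend only on $\delta$.*

*Proof.* The upper bound follows from Theorem 1 and Lemma 2. For the lower bound, apply Theorem 2 to a sufficiently large multiple of the vector in Lemma 2. Take $q=1$ for full swaps and $q=0$ otherwise, and note that $m\ge1$ always. □

## 5 Lower Bounds for Gaussian Designs

Fix $\gamma\in(0,1/2)$, and let $n\to\infty$ with $n^{1+\gamma}\le p\le n^{1/\gamma}$ and $s\le n^{1-\gamma}$. The columns of $X$ are independent standard Gaussian vectors scaled to unit norm, and are independent of $\epsilon$. For a small absolute constant $c_0$ and $K=\lfloor c_0n/\log p\rfloor$, such a design has RIP($K,1/2$) with probability tending to one [2].

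In this section the solver is CD in the default order, with $\lambda_2=0$. We put $N=30n$ and assume $\beta_j^*=0$ for $j\le N$. Write $[N]=\{1,\dots,N\}$, $\Pi_0=I$ and $\Pi_j=(I-X_jX_j^T)\Pi_{j-1}$.

The iterates depend on $X$, so we need properties that hold uniformly over residuals. The following lemma is proved in Section A.2.

**Lemma 6.** *With probability tending to one, all of the following hold.*

- **(G1)** *If $\|d\|_0\le n/10$ and $j>N$, then $|d_j|\le p^2\|\Pi_NXd\|$.*
- **(G2)** *If $\|\Pi_Nr\|\ge p^{-4}\|r\|$, then $|\langle\Pi_{j-1}r,X_j\rangle|\ge p^{-10}\|r\|$ for all but at most $2n$ indices $j\le N$.*
- **(G3)** *$\|\Pi_p\|\le p^{-18}$.*
- **(G4)** *Let $J\subseteq[N]$ with $|J|\ge27n$, let $\|r\|\le1$, and let $|x_l|\le1$ for $l\in[N]\setminus J$. Put $r_j=r-\sum_{l<j,\,l\notin J}x_lX_l$. If $0\le\eta\le1$ and $|\langle r_j,X_j\rangle|\le\eta$ for all $j\in J$, then $\min_{j\in J}\|r_j\|\le p\,\eta^{3/4}$.*

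We assume these properties and take $n$ large. The next lemma shows that CD cannot remove a dense set of large coefficients.

**Lemma 7.** *Let $\beta\neq0$ be the iterate just after a non-spacer update of coordinate $p$, and put $\Lambda=\sqrt{8F(\beta)}$. Suppose that $|\beta_j|\ge p^6\Lambda$ on a set $J\subseteq[N]$ with $|J|\ge27n$. Then these coordinates have magnitude at least $p^6\Lambda/2$ for the rest of the run.*

*Proof.* Rescale so that $\Lambda=1$. By descent, all later residuals have norm at most $1/2$, so each update has size at most $1$. Also $t\le1/2$.

Consider the run while all coordinates in $J$ have magnitude at least $1$. Their updates are then never thresholded. Call an update *smooth* if it changes a coordinate in $J$ or belongs to a spacer step. A smooth update of size $x$ lowers $F$ by at least $x^2/2$.

Divide the run into rounds, each ending with the non-spacer update of coordinate $p$. A round contains at most $2p^2$ single-coordinate updates. If it lowers $F$ by $a$, its smooth updates therefore have total size at most $\eta=2p\sqrt a$.

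Apply (G4) with $r$ the residual at the start of the round and $x_l$ the non-spacer increments outside $J$. Just before the non-spacer update of $j\in J$, the residual differs from $r_j$ only by earlier smooth updates. Its inner product with $X_j$ is the increment of that update. Hence $|\langle r_j,X_j\rangle|\le\eta$.

It follows that at some moment of the round the residual has norm at most $p\eta^{3/4}+\eta\le2p\eta^{3/4}$. The last bound is trivial if $\eta>1$. Label the round by the support size $v$ at that moment, and let $\phi$ be its initial objective minus $\lambda_0v$. Then
$$0\le\phi\le a+2p^2\eta^{3/2}\le p^4a^{3/4}.$$
If a later round has the same label, the next such round has a value $\phi'$ with $0\le\phi'\le\phi-a$. For $a>0$, concavity gives
$$\phi^{1/3}-\phi'^{1/3}\ge\frac a{3\phi^{2/3}}\ge\frac{\sqrt a}{3p^3}.$$
Since $\phi\le1$ and $a\le1$, the sum of $\sqrt a$ over the rounds with a given label is at most $3p^3+1$.

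There are at most $p+1$ labels. Allowing one incomplete round, the coordinates in $J$ move by a total of at most $2p\,[(p+1)(3p^3+1)+1]\le p^6/2$. So they never fall below $p^6/2$, and the argument applies to the whole run. □

A sharp drop in the threshold creates such a set in a single cycle.

**Lemma 8.** *Let $\beta$ be zero, or a CW minimum at some threshold with at most $n/20$ nonzeros. Put $b=\|(\beta-\beta^*)_{S^*}\|_\infty$ and suppose that $b\ge p^3\|\epsilon\|$. If CD starts from $\beta$ at a threshold $0<t\le b/p^{22}$, then every limit point has at least $27n$ nonzeros.*

*Proof.* Let $S$ be the support of $\beta$ and $r$ its residual. Since $\beta$ is a least squares fit on $S$,
$$\|r\|\le\|\epsilon\|+\|X_{S^*\setminus S}\,\beta^*_{S^*\setminus S}\|\le pb.$$
By (G1), $\|\Pi_Nr\|\ge b/p^2-\|\epsilon\|\ge b/p^3$. Thus (G2) applies, and $t\le p^{-19}\|r\|$.

No spacer step occurs before the first $p$ updates are complete. Each update (2) multiplies the residual by $I-X_jX_j^T$, up to an error of norm at most $t$. After $j\le p$ updates, the residual is therefore within $jt$ of $\Pi_jr$.

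By (G2), at least $27n$ coordinates in $[N]\setminus S$ receive values of magnitude at least $p^{-10}\|r\|/2$. By (G3), the cycle ends with a residual of norm at most $2p^{-18}\|r\|$. At that point $\Lambda\le5p^{-18}\|r\|$, so Lemma 7 applies. □

**Theorem 3.** *In the setting of this section, let $\beta^*$ be deterministic with $\beta_{\min}\ge128\nu$. With probability tending to one:*

1. *Algorithm 1, with $\delta=1/2$, recovers $S^*$ using at most $14L$ grid points, and every solution on its path has at most $n/20$ nonzeros.*
2. *Consider any grid, possibly data-dependent, on which every stage converges to a CW minimum with at most $n/20$ nonzeros. If the last solution has support $S^*$, then $m\ge L/h$, where $h=1+\lceil92/\gamma^2\rceil$.*

*Proof.* Part 1 follows from Theorem 1 and Remark 1, because every $n$ columns are almost surely independent.

For Part 2, assume (6) and the properties in Lemma 6. For large $n$ we have $\zeta\le p^{-\gamma^2/2}$, so Lemma 1 gives $\tau_{j+h}\le p^{-23}\tau_{j+1}$. Put $b_i=\|(\beta^i-\beta^*)_{S^*}\|_\infty$. We claim that whenever $i\le m$ and $ih<L$,
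$$b_i\ge\tau_{ih+1},\qquad\text{and}\qquad t_i\ge2\tau_{ih}\ \text{ if }i\ge1.$$

This is clear for $i=0$. Suppose that it holds for some $i<m$ and that $j=(i+1)h<L$. Then
$$b_i\ge p^{23}\tau_j\ge p^{23}\beta_{\min}\ge p^3\|\epsilon\|.$$
Since $\beta^{i+1}$ is sparse, Lemma 8 forces $t_{i+1}>b_i/p^{22}\ge2\tau_j$. For $l\in B_j$, the entry $\beta^{i+1}_l$ is therefore either zero or of magnitude at least $2|\beta^*_l|$. Hence $b_{i+1}\ge|\beta^*_l|\ge\tau_{j+1}$, which proves the claim.

If $mh<L$, the claim gives $t_m>2\beta_{\min}$. But a CW minimum with support $S^*$ equals $\beta^\circ$, which has a nonzero entry of magnitude at most $2\beta_{\min}$. This contradicts (3). □

**Remark 3.** We have not proved Theorem 3 for the partially greedy order or for swap search. We also leave open the exact dependence on $k$ for full swaps when the levels contain fewer than $k$ indices.

## A Appendix: Proofs and Technical Details

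### A.1 Proof of Theorem 2

We may assume $\delta\le1/8$. Take $c\le(\delta/250)^2$, small enough that $K\ge1/c$ is large. Below, a *new* direction is one orthogonal to all directions used so far.

**Construction.** We build one block for each $j=i(q+3)$ with $0\le i<\lfloor L/(q+3)\rfloor$. Note that $j+q+2<L$. Put
$$H=B_{j+1}\cup\dots\cup B_{j+q+1},\qquad a=\|\beta^*_{B_j}\|,\quad b=\|\beta^*_H\|,\quad b'=\|\beta^*_{B_{j+q+1}}\|,\quad\theta=b/a.$$
Lemma 1 gives
$$\theta^2\le2\zeta\le\delta^2/2,\qquad K\tau_{j+2}^2/2\le b^2\le K\tau_{j+2}^2,\qquad b'^2\ge K\tau_{j+q+2}^2/2. \tag{10}$$

Let $V$ consist of $B_j$ and $D=\lceil2K/\delta^2\rceil$ false variables, and give these variables new orthonormal columns. Let $v_1=X_{B_j}\beta^*_{B_j}/a$, and let $v_2$ be $D^{-1/2}$ times the sum of the false columns. Set
$$w=-\theta v_1+\sqrt{1-\theta^2}\,v_2.$$

Choose a matrix $W$ with orthonormal columns indexed by $H$, such that $W\beta^*_H=bw$ and the range of $W$ is spanned by $w$ and $|H|-1$ new directions. Let $W'$ consist of $|H|$ further new orthonormal columns. For a small $\eta>0$, set
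$$X_H=\sqrt{1-\eta^2}\,W+\eta W'.$$
Then $X_H$ has orthonormal columns, and the columns of $G=V\cup H$ are independent.

Give each remaining true variable a new unit column. Add $K^2$ *spare* false variables, also with new unit columns. Number the variables so that the sets $H$ come last. The number of directions used is at most $2s+sD+K^2\le2K^2$.

**Restricted isometry.** For $d\in\mathbb R^G$, the projection of $X_Hd_H$ onto the span of $X_V$ is $\kappa w$, where $\kappa=\sqrt{1-\eta^2}\,\langle d_H,\beta_H^*\rangle/b$. In particular $|\kappa|\le\|d_H\|$, and
$$\|X_Gd\|^2=\|X_Vd_V+\kappa w\|^2+\|d_H\|^2-\kappa^2=\|d\|^2+2\kappa\langle X_Vd_V,w\rangle. \tag{11}$$
If $\|d_V\|_0\le K$, then $|\langle X_Vd_V,w\rangle|\le\sqrt{\theta^2+K/D}\,\|d_V\|\le\delta\|d_V\|$. Therefore
$$\big|\|X_Gd\|^2-\|d\|^2\big|\le\delta\|d\|^2. \tag{12}$$
The blocks are mutually orthogonal, so $X$ has RIP($K,\delta$).

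**Condition (T3).** Take $\rho=b'/(2b)$. Inequality (12) covers all partial swaps, and also full swaps from the empty state.

A full swap from the full state has $\|d_H\|_0\le k$. The first $q$ levels of $H$ contain its $k$ largest entries, so $\kappa^2\le(1-b'^2/b^2)\|d_H\|^2$. By (11), $\|d_H\|\le(b/b')\|X_Gd\|$. Hence
$$\|d_V\|\le\|X_Gd\|+|\kappa|\le\|X_Gd\|/\rho.$$

**Conditions (T1) and (T2).** The signal in the block is $\mu+\xi$, where $\|\xi\|\le2\eta b$ and
$$\mu=av_1+bw=a(1-\theta^2)v_1+b\sqrt{1-\theta^2}\,v_2.$$
The vector $\mu$ lies in the span of $X_V$, and $\langle\mu,w\rangle=0$. So $X_H^T\mu=0$.

The entries of $X_V^T\mu$ are $(1-\theta^2)\beta^*_l$ on $B_j$, and $b\sqrt{(1-\theta^2)/D}$ on the false variables. By (10), their magnitudes lie in $[2\ell,\tau_j]$, where
$$\ell=\frac{\delta b}{6\sqrt K}\ge\frac{\delta\beta_{\min}}9.$$

Consider the event that, in every block,
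$$\|X_V^T\epsilon\|_\infty\le3\sigma\sqrt{\log K},\qquad\|X_H^T\epsilon\|_\infty\le\sigma\sqrt{3\log K},$$
$$\|(P_{V\cup J}-P_V)\epsilon\|^2\le3\sigma^2|J|\log K\quad\text{for all }J\subseteq H.$$
There are at most $s^h$ sets $J$ of size $h$ in total. By (4) and a union bound, this event fails with probability $O(K^{-1/2}\sqrt{\log K})$.

Set $u=2\tau_j$ and $\omega=\sigma\sqrt{3.05\log K}$. On this event, (T1) and $\omega<\ell$ hold if $C$ is large and $\eta$ is small. For (T2), let $J$ be the support of $d_H$. The left side of (T2) is zero if $J$ is empty. Otherwise it is at most
$$\big(\|(P_{V\cup J}-P_V)\epsilon\|+\|\xi\|\big)\|X_Gd\|\le\omega\sqrt{|J|}\,\|X_Gd\|.$$
So every block is a trap.

**Disjoint windows.** By (10), the window of block $j$ lies in $[\delta\tau_{j+q+2}/51,\ 4\tau_j]$. The upper end of the next window is
$$4\tau_{j+q+3}\le4\sqrt\zeta\,\tau_{j+q+2}<\delta\tau_{j+q+2}/51.$$
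So the windows are disjoint.

**Conclusion.** Put $\bar t=\sigma\sqrt{3.5\log K}$, so that $\bar t^{\,2}\ge8\omega^2/7$. For large $K$, each spare column independently satisfies $|\langle y,X_l\rangle|>\bar t$ with probability at least $K^{-1.8}$. At least one does so, except with probability at most $\exp(-K^{0.2})$. The total failure probability is at most $K^{-1/3}$.

If $t_m\le\bar t$, that spare variable is active in every CW minimum, so the support is wrong. If $t_m>\bar t$ and $m<\lfloor L/(q+3)\rfloor$, the grid avoids some window. Lemma 5 then shows that the true variables $H$ of that block are absent from $\beta^m$. □

### A.2 Proof of Lemma 6

**(G1).** Fix a subspace $E_0$ of dimension $h=\lceil n/2\rceil$. Let $\Psi$ be the product of the squared singular values of $\Pi_N$ restricted to $E_0$. The $j$th projection multiplies squared volume on $\Pi_{j-1}E_0$ by the squared distance of $X_j$ from that subspace. Given the earlier columns, this factor has the Beta$((n-h)/2,\,h/2)$ distribution. Its inverse has mean $(n-2)/(n-h-2)\le3$.

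Hence $\Pr(\Psi\le p^{-n/2})\le3^Np^{-n/2}\to0$. All singular values are at most $1$, so outside this event at least $n/4$ of them are at least $1/p$. There is then a subspace $E$ of dimension at least $n/4$, determined by the first $N$ columns, such that $\|\Pi_Nr\|$ is at least $1/p$ times the norm of the projection of $r$ onto $E$.

Take $j>N$ and a set $U\not\ni j$ with $|U|\le n/10$. The subspace $E'=E\cap\operatorname{span}(X_U)^\perp$ has dimension at least $n/8$ and is independent of $X_j$. By (5), the projection of $X_j$ onto $E'$ has norm below $1/p$ with probability at most $(8e/p^2)^{n/16}$. The union bound over at most $p(p+1)^{n/10}$ pairs $(j,U)$ tends to zero. Taking $U=\operatorname{Supp}(d)\setminus\{j\}$ and projecting $Xd$ onto $E'$ proves (G1).

**(G2).** Put $\eta=p^{-10}$, and take an $\eta$-net of the unit sphere with at most $(3/\eta)^n$ points. If (G2) fails, some net point $r$ has $\|\Pi_Nr\|\ge p^{-4}/2$ and $|\langle\Pi_{j-1}r,X_j\rangle|\le2\eta$ for $2n$ indices $j\le N$. At those indices,
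$$|\langle\Pi_{j-1}r,X_j\rangle|\le4\eta p^4\|\Pi_{j-1}r\|.$$
By (5), each such inequality has probability at most $8\sqrt n\,\eta p^4$ given the earlier columns. The failure probability is therefore at most
$$2^N(3/\eta)^n(8\sqrt n\,\eta p^4)^{2n}=\big(O(n/p^2)\big)^n\to0.$$

**(G3).** We have $\mathbb E\|\Pi_p\|_F^2=n(1-1/n)^p\le n\exp(-n^\gamma)$. Apply Markov's inequality.

**(G4).** It suffices to prove the claim for $\eta\in\{1,1/2,1/4,\dots\}$, with $p/2$ in place of $p$. Fix such an $\eta$ and a set $J$. Approximate $r$ within $\eta/2$, and each of the at most $3n$ numbers $x_l$ within $\eta/(6n)$. This needs at most $(7n/\eta)^{4n}$ net points and changes each $r_j$ by at most $\eta$.

A violation gives a net point with $|\langle r_j,X_j\rangle|\le2\eta$ and $\|r_j\|\ge p\eta^{3/4}/4$ for all $j\in J$. Condition on the columns outside $J$, which determine all the $r_j$. The events for $j\in J$ are then independent, and by (5) each has probability at most $16\sqrt n\,\eta^{1/4}/p$. For large $n$, the union bound over $J$ and the net is at most
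$$2^N(7n/\eta)^{4n}\big(16\sqrt n\,\eta^{1/4}/p\big)^{27n}\le(\eta/p)^n.$$
The sum over the values of $\eta$ tends to zero. □
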